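# A Strongly Polynomial Insertion Rule for the Fujishige–Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fujishige–Wolfe algorithm minimizes a submodular function by computing the minimum-norm point of its base polyhedron. This paper presents a rule for choosing the extreme base that enters in each major cycle. With this rule, and with Wolfe's minor cycles unchanged, the algorithm reaches the exact minimum-norm base of any real valued submodular function in $O(n^8\log n)$ major cycles, where $n$ is the size of the ground set. If the function is integer valued and bounded by $M$ in absolute value, $O(n^5\log nM)$ major cycles suffice to identify the maximal minimizer. To our knowledge, these are the first polynomial bounds on general base polyhedra for any insertion rule. The rule has no memory. It takes one of the current linear orderings and sorts it according to the current point, but only across large gaps. The bounds do not cover the customary greedy rule, although the greedy choice may be kept whenever it satisfies one inequality.

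## 1 Introduction

Let $V$ be a set of $n\ge 2$ elements, and let $f:2^V\to\mathbf R$ be a *submodular* function with $f(\emptyset)=0$. That is, $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y\subseteq V$. The minimal and maximal minimizers of $f$ can be read off from the point of minimum Euclidean norm in its base polyhedron [8, 9]. The Fujishige–Wolfe algorithm [10] computes this point by Wolfe's method [20]. It keeps a set of affinely independent extreme bases, called a corral. Each major cycle inserts one more extreme base, and a sequence of least-squares steps then determines which ones leave. As in the simplex method, the entering point is chosen by a rule. The customary rule sorts $V$ by the current point and applies the greedy algorithm.

Submodular functions can be minimized in strongly polynomial time by the ellipsoid method [14] and by combinatorial algorithms [15, 16, 18, 19]. The fastest known strongly polynomial algorithm is a randomized cutting plane method of Ene and Nguyen [7]. It takes $\tilde O(n^2\mathrm{EO}+n^3)$ time, where EO is the cost of evaluating $f$ once.

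The Fujishige–Wolfe algorithm is popular in practice, but much less has been proved about it. Chakrabarty, Jain, and Kothari [1] gave a pseudo-polynomial bound. Lacoste-Julien and Jaggi [17] proved linear convergence at a rate that depends on the shape of the polytope. Fujishige, Kitahara, and Végh [11] bounded a related method in terms of a condition number of its constraint matrix. Dadush, Végh, and Zambelli [2] obtained a strongly polynomial algorithm by calling the Fujishige–Wolfe algorithm repeatedly, inside an outer loop that changes the problem between calls. On general polytopes, De Loera, Haddock, and Rademacher [3] showed that a natural insertion rule takes exponential time. They also showed that a strongly polynomial algorithm for the minimum-norm point of a simplex would give one for linear programming. See [5] for the relation of Wolfe's method to the simplex method.

Our starting point is the simple algorithm of Iwata and Orlin [16], which also decreases a sum of squares. It finds an interval that contains no coordinate of the current base. In one of its linear orderings, it then moves certain elements above this interval behind certain elements below it. The step length is chosen so that no coordinate crosses the midpoint of the interval, and this preserves a system of distance labels. The strongly polynomial version of that algorithm adds ring families and contractions. We ask whether this way of generating orderings can serve as an insertion rule for Wolfe's method. In that setting the rule controls neither the step nor the leaving points, so the invariant behind the labels is lost.

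We show that the answer is yes, and that neither labels nor contractions are needed. For every real valued submodular function and every initial corral, our rule leads Wolfe's method to the exact minimum-norm base in $O(n^8\log n)$ major cycles. Each major cycle takes $O(n\mathrm{EO}+n^2)$ amortized time, as it does under the greedy rule. The result is a guarantee for Wolfe's method, and the resulting running time is larger than those of [7, 16, 18]. We prove no bound for the unmodified greedy rule.

From [16] we take the exchange across an empty interval and the distinction between saturating and nonsaturating steps. The analysis has two new parts. The first is a potential that replaces the labels and gives geometric convergence at a rate depending only on $n$. The second traces the members of the *final* corral backward through the orderings from which they were generated. It shows that the error visits only $O(n^3\log n)$ binary orders of magnitude, apart from a few exceptional cycles. As with minimum-mean cycle canceling [13], strong polynomiality thus comes from the analysis and requires no change in the algorithm.

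Section 2 reviews base polyhedra and Wolfe's method. Section 3 describes the rule, and Section 4 proves geometric convergence. Section 5 gives a lemma on distances to extreme bases, which Section 6 uses to prove the strongly polynomial bound. Section 7 accounts for the arithmetic.

## 2 Base polyhedra and corrals

We refer to [9] for background. For $x\in\mathbf R^V$ and $X\subseteq V$, write $x(X)=\sum_{v\in X}x(v)$. The norm $\|\cdot\|$ without a subscript is Euclidean. The *base polyhedron* of $f$ is

$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=f(V),\ x(X)\le f(X)\text{ for all }X\subseteq V\},$$

and its points are called *bases*. A set $X$ is *tight* for a base $x$ if $x(X)=f(X)$. A set is tight for a convex combination of bases with positive coefficients if and only if it is tight for each of them.

For a linear ordering $L$ of $V$, let $P_L(v)$ be the set of elements that strictly precede $v$, and put

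$$y_L(v)=f(P_L(v)\cup\{v\})-f(P_L(v)).$$

The vectors $y_L$ are exactly the extreme points of $\mathrm B(f)$ [6]. Every prefix of $L$ is tight for $y_L$. By submodularity, enlarging $P_L(v)$ cannot increase $y_L(v)$.

For a nonempty proper subset $Q$ of $V$, define its *gap* at $x$ by

$$\gamma_x(Q)=\min_{v\notin Q}x(v)-\max_{u\in Q}x(u).$$

We call $Q$ a *level set* of $x$ if $\gamma_x(Q)>0$. The level sets of $x$ form a chain with at most $n-1$ members. For all vectors $x$ and $x'$, we have

$$|\gamma_x(Q)-\gamma_{x'}(Q)|\le 2\|x-x'\|_\infty. \tag{2.1}$$

Let $x^*$ denote the base of minimum norm.

**THEOREM 2.1** (Fujishige [8, 9]). *Every level set of $x^*$ is tight for $x^*$. The sets $\{v\mid x^*(v)<0\}$ and $\{v\mid x^*(v)\le 0\}$ are the minimal and the maximal minimizer of $f$, respectively.*

We need the following standard consequence.

**LEMMA 2.1.** *If a level set $Q$ of a base $x$ is tight for $x$, then it is tight for $x^*$.*

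*Proof.* Choose $\mu$ with $x(u)<\mu<x(v)$ for all $u\in Q$ and $v\notin Q$. Every $X\subseteq V$ satisfies

$$f(X)-\mu|X|\ \ge\ x(X)-\mu|X|\ \ge\ x(Q)-\mu|Q|\ =\ f(Q)-\mu|Q|,$$

and the second inequality is strict unless $X=Q$. Hence $Q$ is the unique minimizer of $f(X)-\mu|X|$. The set $Q^*=\{v\mid x^*(v)<\mu\}$ is tight for $x^*$ by Theorem 2.1. The same inequalities with $x^*$ and $Q^*$ show that $Q^*$ is also a minimizer. Thus $Q=Q^*$. ∎

We measure the error of a base $x$ by

$$\Delta(x)=\sqrt{\|x\|^2-\|x^*\|^2}.$$

The optimality condition $\langle x^*,x-x^*\rangle\ge0$ and the identity $\Delta(x)^2=2\langle x,x-x^*\rangle-\|x-x^*\|^2$ give, respectively,

$$\|x-x^*\|\le\Delta(x),\qquad \Delta(x)^2\le 2\langle x,x-x^*\rangle. \tag{2.2}$$

We now recall Wolfe's method. A set $\Lambda$ of linear orderings is a *corral* if the vectors $y_L$ $(L\in\Lambda)$ are affinely independent and the minimum-norm point of their affine hull is a convex combination $x=\sum_{L\in\Lambda}\lambda_Ly_L$ with all $\lambda_L>0$. In that case $|\Lambda|\le n$, and

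$$\langle x,y_L\rangle=\|x\|^2\qquad(L\in\Lambda). \tag{2.3}$$

A *major cycle* chooses an ordering $L'$ with $\langle x,y_{L'}\rangle<\|x\|^2$ and applies the procedure $\mathsf{Insert}(L')$. This procedure adds $L'$ to $\Lambda$ with $\lambda_{L'}=0$ and repeats the following *minor cycle*.

> Compute the minimum-norm point $\hat x=\sum_{K\in\Lambda}\alpha_Ky_K$ of the affine hull of the current extreme bases, where $\sum_K\alpha_K=1$. Let $\tau$ be the largest number in $[0,1]$ with $(1-\tau)\lambda+\tau\alpha\ge0$. Replace $\lambda$ by this vector and $x$ by $(1-\tau)x+\tau\hat x$. Delete every $K$ with $\lambda_K=0$. Stop if $\tau=1$.

Wolfe [20] showed that the procedure ends with a corral whose point has strictly smaller norm. Consequently no corral is repeated, and the number of major cycles is finite under any rule. Moreover, $L'$ belongs to the new corral, since otherwise the new point would lie in the old affine hull.

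We write $\Lambda_t$ and $x_t$ for the corral and its point at the start of major cycle $t=0,1,\dots$, and put $\Delta_t=\Delta(x_t)$.

**LEMMA 2.2.** *Any $N$ consecutive major cycles $t,\dots,t+N-1$ contain at most $2N+n$ minor cycles, and*

$$\sum_{s=t}^{t+N-1}\|x_{s+1}-x_s\|\le\sqrt{2N+n}\;\Delta_t .$$

*Proof.* Exactly $N$ of the minor cycles have $\tau=1$. Each of the others deletes an ordering, and there are at most $N+n$ deletions.

Suppose that a minor cycle moves $x$ to $x'$. Since $\hat x$ is orthogonal to $x-\hat x$,

$$\|x\|^2-\|x'\|^2=(2\tau-\tau^2)\|x-\hat x\|^2\ge\tau^2\|x-\hat x\|^2=\|x-x'\|^2.$$

The squared lengths of all these moves therefore sum to at most $\Delta_t^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## 3 A new insertion rule

This section presents the rule and the properties on which its analysis rests.

Define the *disorder* $g_x(L)$ of an ordering $L$ at $x$ to be the largest gap of a level set of $x$ that is not tight for $y_L$. If there is no such level set, put $g_x(L)=0$. Equivalently, $g_x(L)$ is the maximum of $0$ and the numbers $\gamma_x(Q)$ over all $Q$ that are not tight for $y_L$. This family of sets does not depend on $x$, so (2.1) yields

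$$|g_x(L)-g_{x'}(L)|\le2\|x-x'\|_\infty. \tag{3.1}$$

The rule selects a member $L$ of the corral with the largest disorder $\delta$, and applies the procedure $\mathsf{Coarse\_Sort}(L,x,\delta)$. The level sets of $x$ with gap greater than $\delta/2$ cut $V$ into clusters. The procedure lists the clusters in increasing order of $x$, and it lists the elements of each cluster in the order in which they appear in $L$. We call $L$ the *parent* of the resulting ordering $L'$.

The whole algorithm is as follows.

**Algorithm MNB**

**Step 0:** Start with any corral $\Lambda$ and its point $x$. For instance, take $\Lambda:=\{L\}$ and $x:=y_L$ for an arbitrary ordering $L$.

**Step 1:** Compute $\delta:=\max\{g_x(K)\mid K\in\Lambda\}$. If $\delta=0$, then return $x$.

**Step 2:** Choose $L\in\Lambda$ with $g_x(L)=\delta$, and obtain $L'$ by $\mathsf{Coarse\_Sort}(L,x,\delta)$.

**Step 3:** Apply $\mathsf{Insert}(L')$. Go to Step 1.

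**LEMMA 3.1.** *The orderings $L$ and $L'$ in Step 2 have the following properties.*

- **(A1)** *$g_x(L)=\delta$ and $g_x(L')\le\delta/2$.*
- **(A2)** *Every level set of $x$ that is tight for $y_L$ is tight for $y_{L'}$.*
- **(A3)** *$\langle x,y_{L'}-y_L\rangle\le-\dfrac{\delta}{4}\,\|y_{L'}-y_L\|_1$.*

*Proof.* Every level set with gap greater than $\delta/2$ is a prefix of $L'$. This proves (A1).

Let $K$ be any ordering and $Q$ a level set of $x$. Form $K'$ by moving $Q$ to the front of $K$, keeping the relative orders within $Q$ and within $V\setminus Q$. Put $e=y_{K'}-y_K$. Elements of $Q$ can only lose predecessors, and the other elements can only gain them. Hence $e\ge0$ on $Q$ and $e\le0$ on $V\setminus Q$. As $e(V)=0$, we have $e(Q)=-e(V\setminus Q)=\|e\|_1/2$, and so

$$\langle x,e\rangle\le-\gamma_x(Q)\,\|e\|_1/2. \tag{3.2}$$

Any level set $Q'$ of $x$ satisfies $Q'\subseteq Q$ or $V\setminus Q'\subseteq V\setminus Q$. In either case $e(Q')\ge0$. Thus $Q'$ is tight for $y_{K'}$ whenever it is tight for $y_K$.

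The ordering $L'$ is obtained from $L$ by performing this operation once for each level set with gap greater than $\delta/2$. This proves (A2). Adding the inequalities (3.2) and using the triangle inequality proves (A3). ∎

By (A1), we have $y_{L'}\ne y_L$. Then (A3) and (2.3) give $\langle x,y_{L'}\rangle<\|x\|^2$, so Step 3 is a legitimate major cycle.

We call the insertion of an ordering $L'$ with parent $L\in\Lambda$ *admissible* if (A1)–(A3) hold. The analysis below uses nothing else about $L'$. The greedy ordering, which sorts $V$ completely by $x$, has all level sets as prefixes. It therefore satisfies (A1) and (A2) for any parent of disorder $\delta$. One may thus try the greedy ordering first, and resort to $\mathsf{Coarse\_Sort}$ only if (A3) fails. The purpose of (A3) is to exclude a large exchange between two elements whose coordinates are almost equal, which would make $y_{L'}-y_L$ almost orthogonal to $x$.

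From now on, put $\rho=n^{3/2}$.

**LEMMA 3.2.** *Let $x$ and $\delta$ be as in Step 1. Let $F$ be the set of bases $y$ such that every level set of $x$ that is tight for $x$ is also tight for $y$. Then $F$ is convex and contains $x^*$, all $y_K$ with $K\in\Lambda$, and $y_{L'}$ for any admissible $L'$. Furthermore,*

$$|\langle x,y-y'\rangle|\le\frac{\rho\delta}{2}\,\|y-y'\|\qquad(y,y'\in F), \tag{3.3}$$

$$\Delta(x)\le\rho\delta. \tag{3.4}$$

*Proof.* The set $F$ is a face of $\mathrm B(f)$. It contains $x^*$ by Lemma 2.1. It contains each $y_K$ because $\lambda_K>0$, and it contains $y_{L'}$ by (A2).

The level sets of $x$ that are tight for $x$ cut $V$ into blocks. Two consecutive distinct values of $x$ in the same block are separated by a level set that is not tight for $x$. This set is not tight for some $y_K$ with $K\in\Lambda$, so the two values differ by at most $\delta$. Hence there is a vector $b$, constant on each block, with $\|x-b\|_\infty\le n\delta/2$. In particular, $\|x-b\|\le\rho\delta/2$.

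For $y,y'\in F$, the vector $y-y'$ sums to zero on every block. Thus $\langle x,y-y'\rangle=\langle x-b,y-y'\rangle$, and (3.3) follows. Finally, (2.2) and (3.3) give

$$\Delta(x)^2\le2\langle x,x-x^*\rangle\le\rho\delta\|x-x^*\|\le\rho\delta\,\Delta(x),$$

which proves (3.4). ∎

By (3.4), the algorithm returns $x^*$ when it stops.

## 4 A weakly polynomial bound

This section shows that the error decreases geometrically. All insertions are assumed to be admissible.

Let $\delta_t$, $L_t$, and $L'_t$ be the values of $\delta$, $L$, and $L'$ in major cycle $t$. Put

$$d_t=y_{L'_t}-y_{L_t},\qquad \sigma_t=\|x_{t+1}-x_t\|_\infty.$$

In analogy with the pushes of [16], cycle $t$ is *saturating* if the parent $L_t$ does not belong to $\Lambda_{t+1}$, and *nonsaturating* otherwise.

**LEMMA 4.1.** *If cycle $t$ is nonsaturating, then $\delta_t\le4\sigma_t\le8\Delta_t$.*

*Proof.* Both $L_t$ and $L'_t$ belong to $\Lambda_{t+1}$, so $\langle x_{t+1},d_t\rangle=0$ by (2.3). Then (A3) gives

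$$\frac{\delta_t}{4}\|d_t\|_1\le\langle x_{t+1}-x_t,d_t\rangle\le\sigma_t\|d_t\|_1 .$$

Since $d_t\neq0$, the first inequality follows. The second follows from (2.2) and $\Delta_{t+1}\le\Delta_t$. ∎

Call cycle $t$ *regular* if $\delta_t\le12\Delta_t$, and *exceptional* otherwise.

**LEMMA 4.2.** *At most $n^2$ cycles are exceptional.*

*Proof.* For each cycle $s$, fix a level set $Q_s$ of $x_s$ that has gap $\delta_s$ and is not tight for $y_{L_s}$. By (A1), it is tight for $y_{L'_s}$.

Let $t$ be exceptional, and put $Q=Q_t$. By (2.1) and (2.2), we have $\gamma_{x^*}(Q)>10\Delta_t$. Thus $Q$ is one of the at most $n-1$ level sets of $x^*$. For every $s\ge t$, we also have

$$\gamma_{x_s}(Q)>10\Delta_t-2\Delta_s\ge8\Delta_s,$$

so $Q$ remains a level set of the current point.

For $s\ge t$, let $k_s$ be the number of $K\in\Lambda_s$ such that $Q$ is not tight for $y_K$. If $k_s=0$, then $k_{s+1}=0$ by (A2). If $k_s>0$, then $\delta_s>8\Delta_s$, and cycle $s$ is saturating by Lemma 4.1. The parent then leaves the corral, and (A2) gives $k_{s+1}\le k_s$. This inequality is strict if $Q_s=Q$. Since $k_t\le n$, at most $n$ cycles $s\ge t$ have $Q_s=Q$. Applying this to the first exceptional cycle associated with each level set of $x^*$ proves the lemma. ∎

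To count the regular cycles, we use the total disorder

$$\Gamma_t=\sum_{K\in\Lambda_t}g_{x_t}(K).$$

**LEMMA 4.3.** *For every integer $j$, the number of regular cycles $t$ with $2^{j-1}<\Delta_t\le2^j$ is $O(n^5)$.*

*Proof.* We first show that every cycle $s$ satisfies

$$\Gamma_{s+1}\le\Gamma_s-\delta_s/2+6n\sigma_s. \tag{4.1}$$

By (3.1) and $|\Lambda_{s+1}|\le n$,

$$\Gamma_{s+1}\le\sum_{K\in\Lambda_{s+1}}g_{x_s}(K)+2n\sigma_s .$$

Recall that $\Lambda_{s+1}\subseteq\Lambda_s\cup\{L'_s\}$. If the cycle is saturating, (A1) bounds the sum on the right by $\Gamma_s-\delta_s+\delta_s/2$. If it is nonsaturating, the sum is at most $\Gamma_s+\delta_s/2$, which is at most $\Gamma_s-\delta_s/2+4\sigma_s$ by Lemma 4.1. In both cases (4.1) holds.

Now let $t$ be the first regular cycle with $2^{j-1}<\Delta_t\le2^j$. Let $t,\dots,t+N-1$ be all the cycles $s\ge t$ with $\Delta_s>\Delta_t/2$. They include every cycle that we have to count. By (3.4), each of them has $\delta_s>\Delta_t/(2\rho)$. Since $t$ is regular, $\Gamma_t\le n\delta_t\le12n\Delta_t$. Summing (4.1), and using $\Gamma_{t+N}\ge0$ and Lemma 2.2, we obtain

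$$\frac{N\Delta_t}{4\rho}\le12n\Delta_t+6n\sqrt{2N+n}\;\Delta_t .$$

Hence $N\le24n^{5/2}\,(2+\sqrt{2N+n})$, which implies $N=O(n^5)$. ∎

Lemmas 4.2 and 4.3 show that $\Delta_t\le\varepsilon\Delta_0$ holds after $O(n^5\log(2/\varepsilon))$ major cycles, for any $0<\varepsilon<1$.

Suppose now that $f$ is integer valued and $|f|\le M$, where $M\ge1$. By Theorem 2.1, every coordinate of $x^*$ is an integer divided by a positive integer at most $n$. Each positive coordinate is therefore at least $1/n$. If $\delta<1/(2n^3)$, then $\|x-x^*\|<1/(2n)$ by (3.4), and the set $\{v\mid x(v)<1/(2n)\}$ is the maximal minimizer of $f$. Until this happens, every regular cycle has $\Delta_t\ge1/(24n^3)$. On the other hand, $\Delta_0\le\|x_0\|\le2M\sqrt n$. We have proved the following.

**THEOREM 4.1.** *Suppose that all insertions are admissible. For any real valued submodular function, Wolfe's method reduces $\Delta(x)$ by a factor $\varepsilon\in(0,1)$ within $O(n^5\log(2/\varepsilon))$ major cycles. For an integer valued submodular function with $|f|\le M$, where $M\ge1$, it identifies the maximal minimizer within $O(n^5\log nM)$ major cycles.*

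## 5 Distances to extreme bases

A base polyhedron may have $n!$ extreme points. Nevertheless, their distances from any fixed base fall into only $n^2$ ranges, each of polynomial ratio. This follows from the approximation of a nonnegative submodular function by a directed cut function, due to Devanur, Dughmi, Schwartz, Sharma, and Singh [4]. Goemans, Gupta, and Jaillet [12] used a closely related bound on geometric sequences of function values. We include the short proof.

**LEMMA 5.1.** *For every base $z$, there is a set $C(z)$ of at most $n^2$ nonnegative numbers with the following property. For every linear ordering $L$, some $c\in C(z)$ satisfies*

$$c\le\|y_L-z\|_1\le n^3c .$$

*Proof.* The function $h(X)=f(X)-z(X)$ is submodular and nonnegative, with $h(\emptyset)=h(V)=0$. Hence both $h(X\cap Y)$ and $h(X\cup Y)$ are at most $h(X)+h(Y)$. For distinct $u,v\in V$, let $X_{uv}$ minimize $h$ among the sets that contain $u$ but not $v$. Put $c(u,v)=h(X_{uv})$, and let $C(z)$ be the set of these numbers.

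Every nonempty proper subset $X$ can be written as $X=\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$. Therefore

$$\max_{u\in X,\,v\notin X}c(u,v)\ \le\ h(X)\ \le\sum_{u\in X,\,v\notin X}c(u,v).$$

Let $X_0=\emptyset,X_1,\dots,X_n=V$ be the prefixes of $L$. Let $c$ be the maximum of $c(u,v)$ over the pairs in which $u$ precedes $v$ in $L$. Then $H=\max_jh(X_j)$ satisfies $c\le H\le n^2c$. Since $y_L(X_j)-z(X_j)=h(X_j)$, we have

$$\|y_L-z\|_1=\sum_{j=1}^n|h(X_j)-h(X_{j-1})|,$$

and this sum lies between $H$ and $nH$. ∎

## 6 A strongly polynomial bound

This section bounds the number of major cycles independently of the values of $f$. Again all insertions are assumed to be admissible. In view of Lemma 4.3, it suffices to show that the errors in the regular cycles take few orders of magnitude.

The algorithm stops after some finite number $T$ of major cycles, with

$$x_T=x^*=\sum_{K\in\Lambda_T}\lambda^*_Ky_K .$$

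For each $K\in\Lambda_T$, we define its *ancestors* $K_T,K_{T-1},\dots,K_0$. Put $K_T=K$. For $t<T$, put $K_t=L_t$ if $K_{t+1}=L'_t$, and $K_t=K_{t+1}$ otherwise. Since $\Lambda_{t+1}\subseteq\Lambda_t\cup\{L'_t\}$, we have $K_t\in\Lambda_t$ for all $t$. Different members of $\Lambda_T$ may share an ancestor.

Give the ancestors the final coefficients, and define

$$z_t=\sum_{K\in\Lambda_T}\lambda^*_K\,y_{K_t},\qquad D_t=\sum_{K\in\Lambda_T}\lambda^*_K\,\|y_{K_t}-y_K\|_1 .$$

The point $z_t$ is a convex combination of the extreme bases of $\Lambda_t$. Hence, by (2.3) and the triangle inequality,

$$\langle x_t,z_t\rangle=\|x_t\|^2,\qquad\|z_t-x^*\|\le D_t. \tag{6.1}$$

Note also that $D_T=0$.

The next lemma ties $D_t$ to the error. Its first part says that $D_t$ is not much smaller than $\Delta_t$. Its second part says that, when $D_t$ is much larger than $\Delta_t$, one cycle can reduce it by only a polynomial factor.

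**LEMMA 6.1.** *Let $0\le t<T$.*

(i) *If cycle $t$ is regular, then $D_t\ge\Delta_t/(12\rho)$.*

(ii) *In any case, $D_t\le3\rho\,(D_{t+1}+\Delta_t)$.*

*Proof.* Let $F$ be the face of Lemma 3.2 for cycle $t$. It contains $x_t$, $x^*$, and $z_t$. It also contains $z_{t+1}$, because $\Lambda_{t+1}\subseteq\Lambda_t\cup\{L'_t\}$.

By (2.2), (6.1), and (3.3),

$$\Delta_t^2\le2\langle x_t,x_t-x^*\rangle=2\langle x_t,z_t-x^*\rangle\le\rho\,\delta_tD_t .$$

If $\delta_t\le12\Delta_t$, this gives (i).

For (ii), let $w$ be the sum of $\lambda^*_K$ over those $K\in\Lambda_T$ with $K_{t+1}=L'_t$. Then

$$z_{t+1}=z_t+w\,d_t,\qquad D_t\le D_{t+1}+w\|d_t\|_1 .$$

Using (A3), (6.1), (3.3), and (2.2), we obtain

$$\begin{aligned}
\frac{\delta_t}{4}\,w\|d_t\|_1&\le\langle x_t,z_t-z_{t+1}\rangle=\langle x_t,x_t-z_{t+1}\rangle\\
&\le\frac{\rho\delta_t}{2}\,\|x_t-z_{t+1}\|\le\frac{\rho\delta_t}{2}\,(\Delta_t+D_{t+1}).
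\end{aligned}$$

Since $\delta_t>0$, it follows that $w\|d_t\|_1\le2\rho(\Delta_t+D_{t+1})$. This proves (ii). ∎

We now apply Lemma 5.1 with each final extreme base as the center. Put

$$A=\{\lambda^*_K\,c\mid K\in\Lambda_T,\ c\in C(y_K),\ c>0\}.$$

This set has at most $n^3$ members.

**LEMMA 6.2.** *For every regular cycle $t$, there is an $a\in A$ with*

$$\frac{a}{6\rho}\le\Delta_t\le12\rho n^4a .$$

*Proof.* By Lemma 6.1(i), there is a last index $s\ge t$ with $D_s\ge\Delta_t/(12\rho)$. Since $\Delta_t>0$ and $D_T=0$, we have $s<T$. The choice of $s$ gives $D_{s+1}<\Delta_t$, and $\Delta_s\le\Delta_t$ holds because $s\ge t$. Lemma 6.1(ii) now yields

$$\frac{\Delta_t}{12\rho}\le D_s\le6\rho\,\Delta_t. \tag{6.2}$$

For each $K\in\Lambda_T$, Lemma 5.1 provides $c_K\in C(y_K)$ with $c_K\le\|y_{K_s}-y_K\|_1\le n^3c_K$. Let $a$ be the maximum of $\lambda^*_Kc_K$ over $K\in\Lambda_T$. Then $a\le D_s\le n^4a$. In particular $a>0$, so $a\in A$. Combining these inequalities with (6.2) proves the lemma. ∎

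The endpoints of each interval in Lemma 6.2 have ratio $72n^7$. Each interval therefore meets $O(\log n)$ of the ranges $(2^{j-1},2^j]$, and all of them together meet $O(n^3\log n)$ such ranges. By Lemma 4.3, each range accounts for $O(n^5)$ regular cycles. Lemma 4.2 bounds the exceptional cycles, and Lemma 2.2 bounds the minor cycles.

**THEOREM 6.1.** *Let $f$ be a real valued submodular function with $f(\emptyset)=0$. Starting from any corral, Wolfe's method with admissible insertions reaches the minimum-norm base of $f$ after $O(n^8\log n)$ major and minor cycles. In particular, this holds for Algorithm* MNB.

## 7 Implementation

Step 1 evaluates $f$ on the at most $n-1$ level sets of $x$. Once $V$ is sorted by $x$, the disorder of each $K\in\Lambda$ is obtained from partial sums of $y_K$ in $O(n)$ time. Step 2 is a stable sort, followed by $n$ evaluations to compute $y_{L'}$. The rule thus takes $O(n\mathrm{EO}+n^2)$ time per major cycle.

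For the minor cycles, let $G$ be the matrix with entries $1+\langle y_K,y_{K'}\rangle$ for $K,K'\in\Lambda$. It is positive definite by affine independence. The coefficient vector $\alpha$ is $G^{-1}\mathbf 1$, normalized to have sum one. When an ordering is added or deleted, $G^{-1}$ can be updated in $O(n^2)$ time by the block inversion formula. By Lemma 2.2, the minor cycles therefore take $O(n^2)$ amortized time per major cycle.

If $f$ is rational valued, the numbers remain of polynomial size. The matrix $G^{-1}$, the vector $\alpha$, and the coefficients of each corral are determined by $O(n^2)$ function values through Cramer's rule. A minor cycle that is stopped by an ordering $K$ replaces $\lambda$ with

$$\frac{\lambda_K\,\alpha-\alpha_K\,\lambda}{\lambda_K-\alpha_K}.$$

Up to normalization, this is a linear map applied to $\lambda$, with entries of polynomial size. A major cycle applies at most $n$ such maps before it reaches the next corral.

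**THEOREM 7.1.** *Started from a single ordering, Algorithm* MNB *computes the minimum-norm base of a real valued submodular function with $f(\emptyset)=0$ in $O((n^9\mathrm{EO}+n^{10})\log n)$ time, counting arithmetic operations and comparisons at unit cost. For rational valued functions, the algorithm is strongly polynomial.*

The minimal and maximal minimizers of $f$ are then given by Theorem 2.1. Applied to the function $f(X)-z(X)$, the same algorithm computes the Euclidean projection of any vector $z$ onto $\mathrm B(f)$. If $z$ is a base, the final corral expresses $z$ as a convex combination of at most $n$ extreme bases.

## References

[1] D. Chakrabarty, P. Jain, and P. Kothari: Provable submodular minimization using Wolfe's algorithm, *Advances in Neural Information Processing Systems*, 27 (2014), 802–809.

[2] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization, *Math. Oper. Res.*, 46 (2021), 1081–1108.

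[3] J. A. De Loera, J. Haddock, and L. Rademacher: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM J. Comput.*, 49 (2020), 138–169.

[4] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh: On the approximation of submodular functions, arXiv:1304.4948, 2013.

[5] Y. Disser and N. Mosis: Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680, 2026.

[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[7] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.

[8] S. Fujishige: Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.*, 5 (1980), 186–196.

[9] S. Fujishige: *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

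[10] S. Fujishige and S. Isotani: A submodular function minimization algorithm based on the minimum-norm base, *Pacific J. Optim.*, 7 (2011), 3–17.

[11] S. Fujishige, T. Kitahara, and L. A. Végh: An update-and-stabilize framework for the minimum-norm-point problem, *Math. Programming*, 210 (2025), 281–311.

[12] M. X. Goemans, S. Gupta, and P. Jaillet: Discrete Newton's algorithm for parametric submodular function minimization, *Proceedings of IPCO*, 2017, 212–227.

[13] A. V. Goldberg and R. E. Tarjan: Finding minimum-cost circulations by canceling negative cycles, *J. ACM*, 36 (1989), 873–886.

[14] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[15] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

[16] S. Iwata and J. B. Orlin: A simple combinatorial algorithm for submodular function minimization, *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms*, 2009, 1230–1237.

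[17] S. Lacoste-Julien and M. Jaggi: On the global linear convergence of Frank–Wolfe optimization variants, *Advances in Neural Information Processing Systems*, 28 (2015), 496–504.

[18] J. B. Orlin: A faster strongly polynomial time algorithm for submodular function minimization, *Math. Programming*, 118 (2009), 237–251.

[19] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory*, B80 (2000), 346–355.

[20] P. Wolfe: Finding the nearest point in a polytope, *Math. Programming*, 11 (1976), 128–149.
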